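\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\emp}{\hat E_{Q,S}}
\newcommand{\tru}{E_{Q,\D}}

\title{Optimal PAC-Bayes Bounds for Multi-view and Large Margin Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how small a PAC-Bayes bound for large margin classification can be, with one view or two, when the posterior is arbitrary and the prior may depend on the data distribution. Let $m$ be the sample size, $\gamma$ the margin and $d=\gamma^{-2}$. For bounded features and margin error $\tau\ge (d/m)\ln^8(m/d)$, we construct a posterior whose divergence from such a prior is $O(d)$. The ordinary PAC-Bayes inequality then certifies the minimax excess error $\sqrt{\tau d/m}$ with no logarithmic factor, which no fixed prior can do. For separable data the optimal certified error is of order $(d/m)\sqrt{\ln(m/d)}$, so no bound of this kind recovers the rate of the support vector machine. If only the $q$th moment of the feature norm is bounded, the optimal rate is $(d/m)^{1/2}$ for $q>4$ and $(d/m)^{2q/(3q+4)}$ for $2\le q<4$. In particular, the best PAC-Bayes counterpart of the Rademacher bound for co-regularized multi-view learning is its $4/5$ power, however many unlabeled examples are available. All these rates are tight up to constant factors.
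\end{abstract}

\section{Introduction}

In multi-view learning each example comes with two descriptions, and the learner favors predictors on which they agree. Agreement is a joint property of a predictor and the data distribution. A prior that expresses it must therefore depend on that distribution.

PAC-Bayes analysis permits such priors \citep{Catoni07,Lever13}. \citet{Sun14} used this freedom to derive eight bounds for two-view support vector machines (SVMs). They offered their method as a general template and as an alternative to Rademacher analysis \citep{Farquhar06,Rosenberg07}. On real data their bounds were usually looser than the best single-view bound, and they expected that other techniques would tighten them. This leaves a basic question. How much can a distribution dependent prior gain, and can it make a PAC-Bayes bound statistically optimal?

The classical PAC-Bayes margin bounds use a fixed Gaussian prior and lose a logarithm of the sample size \citep{Langford02,McAllester03}. \citet{Rivasplata18} centered the prior at the expected SVM solution and bounded the divergence by stability. \citet{Larsen25} found the tight bound that holds uniformly over large margin halfspaces, and its leading term still contains the logarithm of the inverse margin error. Logarithms can also be removed by changing the inequality, using either one divergence per scale \citep{Audibert07} or only the losses on a double sample \citep{Hanneke26}. On the negative side, limitations are known for thresholds without a margin \citep{Livni20} and for convex optimization \citep{Attias24}. To our knowledge, the optimal value of the ordinary PAC-Bayes bound for margin classification was not known.

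We optimize over all posteriors and all distribution dependent priors, and obtain the rates in Theorem~\ref{thm:main}. The main construction is a chain of Gibbs posteriors that refines a weight vector from coarse to fine precision. Its prior is the average output of the chain, so the divergence measures only how the posterior fluctuates with the sample. The fine steps have long descriptions, but we arrange that each involves few examples, and hence fluctuates little. Multilevel Gibbs distributions were introduced by \citet{Asadi20}. What is new here is the use of rising margin thresholds and capped gains to control the single divergence of the final output. The lower bounds adapt an argument that \citet{Feldman25}, following \citet{Brown21}, developed for memorization.

Section~\ref{sec:setting} gives the setting and the main theorem. Sections~\ref{sec:chain} and~\ref{sec:small} present three PAC-Bayes bounds, and Section~\ref{sec:lower} shows that they are optimal. Section~\ref{sec:mv} applies the results to two views, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

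\section{PAC-Bayes Bound and Specialization to Margins}\label{sec:setting}

Let $\D$ be a distribution of examples $(x,y)\in\R^N\times\{-1,1\}$ and let $S\sim\D^m$. For a distribution $Q$ over classifiers, $\tru$ and $\emp$ denote the average true and empirical errors. We write $c_u(x)=\sign(u^\top x)$.

\begin{theorem}[PAC-Bayes bound; \citealp{Catoni07}]\label{thm:catoni}
Fix $\lambda>0$, $\delta\in(0,1)$ and a prior $P$, which may depend on $\D$ but not on $S$. With probability at least $1-\delta$, every $Q$ satisfies
\[
\tru\le(1+\lambda)\Big(\emp+\frac{\KL(Q\|P)+\ln(1/\delta)}{\lambda m}\Big).
\]
\end{theorem}

A \emph{method} consists of a posterior $Q=Q_S$ over arbitrary classifiers and a prior $P=P_\D$. Its prior is \emph{fixed} if it does not depend on $\D$. Priors trained on held-out labels are not considered, since they include the test set bound. With $\kl$ denoting the binary relative entropy, define
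\[
B_S=\max\big\{b\in[\emp,1]:\ \kl(\emp\|b)\le \KL(Q_S\|P_\D)/m\big\}.
\]
This is the bound used by \citet{Sun14} with its confidence term deleted. It is also at most the right side of Theorem~\ref{thm:catoni}, because $\kl(a\|b)\ge(1-e^{-\lambda})b-\lambda a$ and $\lambda/(1-e^{-\lambda})\le1+\lambda$. A lower bound on $B_S$ thus applies to both inequalities and to all their relaxations.

Conversely, suppose we know a number $I$ with $\E\,\KL(Q_S\|P_\D)\le I$. By Markov's inequality and Theorem~\ref{thm:catoni}, with probability at least $1-\delta$,
\begin{equation}\label{eq:cert}
\max\{\tru,B_S\}\le(1+\lambda)\Big(\emp+\frac{2I/\delta+\ln(2/\delta)}{\lambda m}\Big).
\end{equation}
The right side can be evaluated without knowing the prior.

Fix a margin $\gamma\in(0,1]$ and put
\[
d=\gamma^{-2},\qquad \ell=\ln(m/d),\qquad \tau_\D=\min_{\|w\|\le1}\Pr\nolimits_\D(yw^\top x<\gamma).
\]
Let $\Pc_\tau$ be the class of distributions with $\|x\|\le1$ and $\tau_\D\le\tau$. For $q\ge2$, let $\Mc_q$ be the class with $\E\|x\|^q\le1$. Both classes range over all dimensions $N$. A method may know $m$, $\gamma$, $N$ and the class. It \emph{certifies excess error $\varepsilon$} on the class if every member $\D$ satisfies
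\[
\Pr\nolimits_S\big(\max\{\tru,B_S\}\le\tau_\D+\varepsilon\big)\ge3/4 .
\]
The letters $c$ and $C$ denote positive constants that depend only on $q$ and $\delta$. We assume $m\ge Cd$ throughout, and also $d\ge C$ in the lower bounds.

\begin{theorem}[Optimal PAC-Bayes rates]\label{thm:main}
Let $d\ge C$ and $m\ge Cd$. Up to constant factors, the smallest excess error that a method can certify is given by the two middle columns below.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|c|c|c}
\text{Class}&\text{Fixed prior}&\text{Prior depending on }\D&\text{Minimax error}\\\hline
\Pc_0& d\ell/m& d\sqrt{\ell}/m& d/m\\
\Pc_\tau,\ d\ell^8/m\le\tau\le1/8&\sqrt{\tau d\ell/m}&\sqrt{\tau d/m}&\sqrt{\tau d/m}\\
\Mc_q,\ q>4&(d/m)^{q/(2q+2)}&(d/m)^{1/2}&(d/m)^{1/2}\\
\Mc_q,\ 2\le q<4&(d/m)^{q/(2q+2)}&(d/m)^{2q/(3q+4)}&(d/m)^{1/2}
\end{array}
\]
\end{theorem}

The last column, shown for comparison, is the best excess error when no PAC-Bayes bound is required. We claim no novelty for it; see \citet{Vapnik98} and \citet{Bartlett02}, and the recent work of \citet{Zou26} on partial concept classes.

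The upper bounds for fixed priors follow from the classical construction. Take $P=\N(0,\mathbf I)$ and $Q=\N(\mu\hat w,\mathbf I)$, where $\hat w$ minimizes the empirical margin error. The divergence is at most $\mu^2/2$. An example with margin at least $\gamma$ is misclassified with probability at most $e^{-\mu^2\gamma^2/(2\|x\|^2)}\le C(\|x\|/\mu\gamma)^q$. For $\Pc_\tau$, use $\mu^2=2d\ell$ and $\lambda=\min\{1,\sqrt{d\ell/(\tau m)}\}$ in \eqref{eq:cert}. For $\Mc_q$, use $\lambda=(d/m)^{q/(2q+2)}$ and $\mu^2=d\lambda^{-2/q}$. The rest of Theorem~\ref{thm:main} follows from Theorems~\ref{thm:b1}, \ref{thm:b2} and~\ref{thm:b3} with $\delta=1/8$, and from Theorem~\ref{thm:lower}.

\section{PAC-Bayes Bound with a Chained Posterior}\label{sec:chain}

Let $S\setminus i$ be the sample without its $i$th example. Define the \emph{leakage} of a randomized procedure on $S$ as $\sum_i\KL(Q_S\|Q_{S\setminus i})$, with all parameters of the procedure held fixed. Up to normalization, this is the stability notion of \citet{Feldman18}, from whom parts (a) and (b) below are taken.

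\begin{lemma}\label{lem:leak}
(a) For the prior $P_\D=\E_SQ_S$, the expected divergence $\E\,\KL(Q_S\|P_\D)$ is at most the expected leakage.

(b) If a procedure makes several random choices in turn, its leakage is at most the expected sum of their leakages, each computed with the earlier choices held fixed.

(c) Suppose $h$ is drawn with density proportional to $e^{-\beta F_S(h)}$ relative to a fixed measure. Let $\Delta_i=F_S-F_{S\setminus i}$. If $\beta|\Delta_i|\le1$ for all $i$, the leakage is at most $\beta^2\sum_i\E_{h\sim Q_S}\Delta_i(h)^2$.
\end{lemma}

\begin{proof}
Let $h\sim Q_S$, and let $S_i$ be the $i$th example. The expected divergence in (a) is the mutual information $I(h;S)$. By independence it is at most $\sum_iI(h;S_i\mid S\setminus i)$, and the $i$th term is at most $\E\,\KL(Q_S\|Q_{S\setminus i})$. Part (b) follows from the chain rule and data processing. In (c), the $i$th divergence equals $\ln\E e^{\beta\Delta_i}-\beta\E\Delta_i$. Now use $\ln z\le z-1$ and $e^t-1-t\le t^2$ for $|t|\le1$.
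\end{proof}

We now define the posterior. Fix $q\ge2$, a nominal sample size $n$ and an accuracy $\eta\in(0,1/2]$. There are $L=\lceil\log_2(1/\eta)\rceil+1$ levels. With $g\sim\N(0,1)$, set
\begin{gather*}
\Gamma=\sum_{k=1}^L2^{(4/q-1)k/7},\qquad \omega_k=\frac{2^{(4/q-1)k/7}}{\Gamma},\qquad r_k=2^{1-k}n,\qquad t_k=\frac{\gamma\omega_k}{4},\\
\theta_k=t_k+2\sum_{j<k}t_j,\qquad \mu_k=\frac{(2^{k+2}\,\E|g|^q)^{1/q}}{t_k},\qquad H_k=\frac{\mu_k^2}{2}+2,\qquad \beta_k=\frac{H_k}{\omega_k\eta n}.
\end{gather*}
A \emph{state} is a pair $h=(u,\theta)$ with $\theta\ge0$. The set $\Err(h)=\{i:y_iu^\top x_i\le\theta\}$ contains all training errors of $c_u$. At level $k$, a move from $h$ to $h'$ costs
\[
\psi_k(h,h')=|\Err(h')\setminus\Err(h)|-\min\big\{|\Err(h)\setminus\Err(h')|,\ r_k\big\}.
\]
Every new error is charged, but at most $r_k$ repaired errors are credited.

The reference move $\Pi_k(\cdot\mid h)$ stays at $h$ with probability $1/2$. Otherwise it jumps to $(u',\theta_k)$ with $u'\sim\N(0,\mu_k^{-2}\mathbf I)$. Let $V_{L+1}=0$ and
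\[
V_k(h)=-\frac1{\beta_k}\ln\E_{h'\sim\Pi_k(\cdot\mid h)}\exp\big\{-\beta_k\big(\psi_k(h,h')+V_{k+1}(h')\big)\big\}.
\]
The \emph{chained posterior} starts from $h_0=(0,0)$. For $k=1,\dots,L$ it draws $h_k$ with density proportional to $\exp\{-\beta_k(\psi_k(h_{k-1},\cdot)+V_{k+1}(\cdot))\}$ relative to $\Pi_k(\cdot\mid h_{k-1})$. It outputs $c_u$, where $h_L=(u,\theta)$.

\begin{theorem}[Leakage and accuracy]\label{thm:chain}
Let $\Lambda=d^2\Gamma^7/(\eta^2n)$ and suppose that $\Lambda\le c\eta n$. On every sample, the chained posterior has leakage at most $C\Lambda$. On every sample with at most $n$ examples and $\sum_i\|x_i\|^q\le n$, its expected number of training errors is at most
\[
\min_{\|w\|\le1}|\{i:y_iw^\top x_i<\gamma\}|+2\eta n .
\]
\end{theorem}

Appendix~\ref{app:chain} contains the proof. The first bound follows directly.

\begin{theorem}[PAC-Bayes bound 1]\label{thm:b1}
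Let $\varepsilon=(d/m)^{1/2}$ if $q>4$, and $\varepsilon=(d/m)^{2q/(3q+4)}$ if $2\le q<4$. There is a method, with a posterior over linear classifiers, such that $\E\,\KL(Q_S\|P_\D)\le I=Cm\varepsilon^2$ for every $\D$. If $\D\in\Mc_q$, then with probability at least $1-\delta$ the right side of \eqref{eq:cert} with $\lambda=\varepsilon$ is at most $\tau_\D+C\varepsilon$.
\end{theorem}

\begin{proof}
Use the chained posterior with $n=2m/\delta$ and $\eta=\varepsilon$. We have $\Gamma\le C$ if $q>4$, and $\Gamma^7\le C\varepsilon^{1-4/q}$ if $q<4$. In both cases $\Lambda\le Cm\varepsilon^2\le c\eta n$, so Theorem~\ref{thm:chain} and Lemma~\ref{lem:leak}(a) bound the divergence. By the inequalities of Markov and Chebyshev, with probability at least $1-\delta$ we have $\sum_i\|x_i\|^q\le n$, and the vector attaining $\tau_\D$ has empirical margin error at most $\tau_\D+C/\sqrt m$. Then $\emp\le\tau_\D+C\varepsilon$.
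\end{proof}

\section{Two PAC-Bayes Bounds for Small Margin Errors}\label{sec:small}

When $\tau$ is small, the chain should run only on a region that holds $O(\tau m)$ examples. We build this region greedily from the disagreements between accurate classifiers, an idea taken from \citet{Hanneke24}. Here the construction must also have small leakage. The resulting classifiers are piecewise linear.

\begin{theorem}[PAC-Bayes bound 2]\label{thm:b2}
Let $d\ell^8/m\le\tau\le1$. There is a method such that $\E\,\KL(Q_S\|P_\D)\le I=Cd$ for every $\D$. If $\D\in\Pc_\tau$, then with probability at least $1-\delta$ the right side of \eqref{eq:cert} with $\lambda=\sqrt{d/(\tau m)}$ is at most $\tau_\D+C\sqrt{\tau d/m}$.
\end{theorem}

The construction and proof are in Appendix~\ref{app:b2}. The excess term is smaller by a factor $\sqrt{\ln(e/\tau)}$ than the corresponding term of \citet{Larsen25}. This is possible because their bound covers all halfspaces, whereas ours concerns one learner.

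For separable data, Gaussian distributions suffice. Split the sample into $M=\lceil\sqrt\ell\,\rceil$ blocks of size $\lfloor m/M\rfloor$, ignoring any remainder. Let $w_j$ be the hard margin SVM of block $j$, that is, the shortest vector with $yw_j^\top x\ge1$ on that block. Let $\bar w$ be the average of the $w_j$. As in \citet{Rivasplata18}, we center the prior at the expected weight vector:
\[
Q_S=\N(\mu\bar w,\mathbf I),\qquad P_\D=\N(\mu\,\E\bar w,\mathbf I),\qquad \mu^2=8\ell .
\]

\begin{theorem}[PAC-Bayes bound 3]\label{thm:b3}
If $\D\in\Pc_0$, this method satisfies $\E\,\KL(Q_S\|P_\D)\le I=4d\sqrt\ell$. With probability at least $1-\delta$, the right side of \eqref{eq:cert} with $\lambda=1$ is at most $Cd\sqrt\ell/m$.
\end{theorem}

\begin{proof}
The $w_j$ are independent and $\|w_j\|^2\le d$. Hence the expected divergence is $\frac{\mu^2}{2}\E\|\bar w-\E\bar w\|^2\le4\ell d/M$.

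To bound the error we use a standard leave-one-out argument \citep[cf.][]{Jaakkola99}. Let $w=\sum_i\alpha_iy_ix_i$ be the SVM of $k+1$ examples, where $\alpha_i\ge0$ are its Lagrange multipliers. Then $\sum_i\alpha_i=\|w\|^2\le d$. Let $w'$ be the SVM without example $i$. Complementary slackness for $w$ and optimality of $w'$ give
\[
(w-\alpha_iy_ix_i)^\top(w'-w)\ge0,\qquad w'^\top(w-w')\ge0 .
\]
Adding them yields $\|w-w'\|^2\le\alpha_iy_ix_i^\top(w-w')$, so $\|w-w'\|\le\alpha_i$. The hinge loss $(1-y_iw'^\top x_i)_+$ is therefore at most $\alpha_i$. By exchangeability, the SVM of $k$ examples has expected hinge loss at most $d/(k+1)$ on a fresh example.

Each $w_j$ thus has expected hinge loss at most $dM/m$ on an example outside its block, and zero loss inside it. By convexity, the expected empirical hinge loss of $\bar w$ is at most $dM/m$. An example with $y\bar w^\top x\ge1/2$ is misclassified by $Q_S$ with probability at most $e^{-\mu^2/8}=d/m$. Hence $\E\emp\le(2M+1)d/m$, and Markov's inequality finishes the proof.
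\end{proof}

\section{Lower Bounds for All Priors and Posteriors}\label{sec:lower}

A classifier that contains much information about a hidden Gaussian vector must also contain information about the noise through which that vector was observed. A distribution dependent prior can anticipate the vector, but not the noise. \citet{Feldman25} proved statements of this kind for mutual information, using strong data processing inequalities. We need a version that holds on an event of constant probability, since a large expected divergence alone does not make a bound large on typical samples.

\begin{lemma}\label{lem:lower}
Let $v=(v_1,\dots,v_{2K})$ consist of independent standard Gaussian vectors, and let $p\ge1/m$. For each $j$, with probability $p$, let $\D_v$ output a fixed function $F_j$ of $v_j+\xi$, where $\xi$ is a fresh standard Gaussian vector. Otherwise let $\D_v$ draw from a distribution that does not depend on $v$.

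Let $\varphi_j$ be bounded functions with $\E_{v_j}e^{\varphi_j(h,v_j)}\le1$ for every classifier $h$. Suppose that with probability at least $1/2$ over $v$ and $S\sim\D_v^m$,
\[
\KL(Q_S\|P_v)\le I\qquad\text{and}\qquad\min_{|J|=K}\ \sum_{j\in J}\E_{h\sim Q_S}\varphi_j(h,v_j)\ge H\ge0 .
\]
Then $I\ge H/(18mp)-3$. If $P_v$ does not depend on $v$, then $I\ge H-2$.
\end{lemma}

\begin{proof}
With probability at least $3/4$, at most $8Kmp$ examples come from the $2K$ components. In that case, each of the $K$ least used components supplies at most $M=\lfloor8mp\rfloor$ examples. Let $J$ index these components. Fix the allocation of examples to components, the $v_j$ with $j\notin J$, and all examples not drawn from $J$. By averaging, we can do this so that the count bound holds and the assumed event has conditional probability at least $1/4$.

Let $X=(v_j)_{j\in J}$. Let $Z$ contain $M$ noisy copies of each of these vectors, including the copies used by the sample. Then $S$ is a function of $Z$. Write $\pi$ for the Gaussian law of $(X,Z)$. The standardized means of the copies are sufficient for $X$ and have correlation $\rho=\sqrt{M/(M+1)}$ with it. Gaussian hypercontractivity \citep{Nelson73}, followed by Jensen's inequality, gives
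\[
\E_\pi f_1(X)f_2(Z)\le\|f_1\|_{1+\rho}\|f_2\|_{1+\rho}\qquad(f_1,f_2\ge0).
\]
For a law $\nu\ll\pi$, take $f_1$ and $f_2$ to be the densities of its marginals raised to the power $1/(1+\rho)$. The Donsker--Varadhan inequality $\KL(\nu\|\pi)\ge\E_\nu f-\ln\E_\pi e^f$, with $f=\ln(f_1f_2)$, gives
\begin{equation}\label{eq:hyper}
\KL(\nu_X\|\pi_X)+\KL(\nu_Z\|\pi_Z)\le(1+\rho)\,\KL(\nu\|\pi).
\end{equation}

Now condition $(X,Z)$ on the assumed event, whose probability we write as $e^{-a}\ge1/4$, and draw $h\sim Q_S$. Let $T_X$, $T_Z$ and $T$ be the averages of the three divergences in \eqref{eq:hyper} when $\nu$ is the law of $(X,Z)$ given $h$. Since $X\to Z\to h$ is still a Markov chain,
\[
T=I(h;Z)+a,\qquad T_Z\ge I(h;Z),\qquad T_X\ge I(h;X).
\]
These quantities are finite, because $I(h;Z\mid X)\le I$ and $I(h;X)\le I(Z;X)<\infty$. From \eqref{eq:hyper} we get $T_X\le\rho T+a$. The Donsker--Varadhan inequality with $f=\sum_{j\in J}\varphi_j$ gives $T\ge T_X\ge H$. Therefore
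\[
I\ge I(h;Z\mid X)=I(h;Z)-I(h;X)\ge T-a-T_X\ge(1-\rho)H-2a .
\]
The first claim follows from $1-\rho\ge1/(2M+2)\ge1/(18mp)$. For a fixed prior, $I\ge I(h;Z)=T-a\ge H-2$.
\end{proof}

Appendix~\ref{app:lower} applies the lemma to two families of distributions and proves the following.

\begin{theorem}[Lower bounds]\label{thm:lower}
(a) Let $0\le\tau\le1/8$. A method that certifies $\varepsilon$ on $\Pc_\tau$ has
\[
\varepsilon\ge c\left(\sqrt{\frac{\tau d}{m}}+\Big(\frac{\tau d^2\ell}{m^2}\Big)^{1/3}+\frac{d\sqrt\ell}{m}\right).
\]
If its prior is fixed, then $\varepsilon\ge c(\sqrt{\tau d\ell/m}+d\ell/m)$.

(b) A method that certifies $\varepsilon$ on $\Mc_q$ has $\varepsilon\ge c\max\{(d/m)^{1/2},(d/m)^{2q/(3q+4)}\}$. If its prior is fixed, then $\varepsilon\ge c(d/m)^{q/(2q+2)}$. Part (b) holds even if the prior and the posterior are both given the marginal distribution of $x$ and any number of independent unlabeled examples.
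\end{theorem}

By part (a), the minimax rate can be certified only if $\tau\ge cd\ell^2/m$. Some logarithmic restriction on $\tau$ in Theorem~\ref{thm:b2} is therefore unavoidable.

\section{Semi-supervised Multi-view Bounds}\label{sec:mv}

Let $x=(x_1,x_2)$ have two views, put $\tilde x=(x_1,-x_2)$, and let $U$ be an independent unlabeled sample. The semi-supervised prior of \citet{Sun14} is $\N(0,A^{-1})$, where $A=\mathbf I+\sigma^{-2}\E_U\tilde x\tilde x^\top$. For $u=(u_1,u_2)$, the quadratic form
\[
u^\top Au=\|u\|^2+\sigma^{-2}\,\E_U(u_1^\top x_1-u_2^\top x_2)^2
\]
is the co-regularization penalty. Their posterior $\N(\mu w,\mathbf I)$, with $\|w\|=1$, has divergence $\frac12(\mathrm{tr}(A-\mathbf I)-\ln\det A+\mu^2w^\top Aw)\ge\mu^2/2$. For that posterior, this prior never improves on $\N(0,\mathbf I)$.

We instead apply our methods to the features $A^{-1/2}x$ and weights $A^{1/2}u$, as in the co-regularized kernel of \citet{Sindhwani08}. The normalized margin becomes
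\[
\gamma_A(u;x,y)=\frac{y\,u^\top x}{(u^\top Au)^{1/2}(x^\top A^{-1}x)^{1/2}},
\]
read as zero if the denominator vanishes. If the two views of $u$ agree on $U$, then $u^\top Au=\|u\|^2$, while $A^{-1}\preceq\mathbf I$. In that case passing to two views can only increase a positive margin.

\begin{theorem}[Semi-supervised multi-view bounds]\label{thm:mv}
(a) Conditionally on $U$, Theorems~\ref{thm:b2} and~\ref{thm:b3} hold with $\tau_\D=\min_u\Pr(\gamma_A(u;x,y)<\gamma)$.

(b) Let $\tau_\D=\min_{u^\top Au\le1}\Pr(yu^\top x<\gamma)$. Suppose it is known that
\[
\frac{(\E\,x^\top A^{-1}x)^{1/2}}{\gamma\sqrt m}\le\mathcal R,\qquad\text{where } C/\sqrt m\le\mathcal R\le c .
\]
Then excess error $C\mathcal R^{4/5}$ can be certified. No method certifies less than $c\mathcal R^{4/5}$ for all such two-view distributions, whatever the size of $U$.
\end{theorem}

\begin{proof}
For (a), normalize $A^{-1/2}x$ to unit length. For (b), divide it by $\mathcal R\gamma\sqrt m$ and apply Theorem~\ref{thm:b1} with $q=2$ and $d=m\mathcal R^2$. For the lower bound, rescale a feature $z$ from Theorem~\ref{thm:lower}(b) accordingly and set $x_1=x_2=z/\sqrt2$. Every $x$ is then orthogonal to every $\tilde x$, so $Ax=x$ and the two-view problem coincides with the original one.
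\end{proof}

Rademacher analysis of the co-regularized class gives excess error $O(\mathcal R)$ \citep{Rosenberg07,Sindhwani08}. Part (b) shows that no choice of prior and posterior lets the ordinary PAC-Bayes inequality match it in the worst case.

\section{Conclusion}\label{sec:conc}

Distribution dependent priors improve the order of the PAC-Bayes margin bound in every case of Theorem~\ref{thm:main}. They make it minimax optimal for bounded features when the margin error is not very small, and under a moment condition of order above four. They fall short by exactly $\sqrt{\ln(m/d)}$ for separable data, and by a power of $m/d$ under the second moment condition used in multi-view Rademacher bounds.

Some questions remain. For $0<\tau<d\ell^8/m$, our lower bound and the fixed prior upper bound differ by at most a factor $\sqrt\ell$, and we do not know the exact rate. We have not determined the exact rate at $q=4$, nor optimized the dependence on $\delta$. Finally, only the posterior of Theorem~\ref{thm:b3} is known to be efficiently computable.

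\appendix

\section{Proof of Theorem~\ref{thm:chain}}\label{app:chain}

\emph{Parameters.} We have $\sum_k\omega_k=1$, $\eta n/2<r_L\le\eta n$ and $2\le H_k\le Cd\,2^{2k/q}/\omega_k^2$. Consequently
\begin{equation}\label{eq:par}
\sum_k\frac{H_k}{\beta_k}=\eta n,\qquad\frac1{\beta_k}\le r_k,\qquad\sum_k\beta_k^2r_k\le\frac{Cd^2}{\eta^2n}\sum_k\frac{2^{(4/q-1)k}}{\omega_k^6}=C\Lambda .
\end{equation}
By the Cauchy--Schwarz inequality and the assumption $\Lambda\le c\eta n$,
\begin{equation}\label{eq:small}
\sum_k\beta_k(L-k+1)\le\Big(C\Lambda\sum_k\frac{(L-k+1)^2}{r_k}\Big)^{1/2}\le\Big(\frac{C\Lambda}{\eta n}\Big)^{1/2}\le1 .
\end{equation}
Since $\Lambda\ge1/(2\eta n)$, the same assumption gives $r_L\ge1$.

For a path of states, write $\psi_k=\psi_k(h_{k-1},h_k)=b_k-\min\{a_k,r_k\}$, where $b_k$ counts the new errors and $a_k$ the repaired ones. Apply the Gibbs variational principle backward from level $L$. For any transition kernels $R_j$, started at $h_{k-1}=h$, it gives
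\begin{equation}\label{eq:var}
V_k(h)\le\E\sum_{j\ge k}\Big(\psi_j+\frac{\KL\big(R_j(\cdot\mid h_{j-1})\,\|\,\Pi_j(\cdot\mid h_{j-1})\big)}{\beta_j}\Big),
\end{equation}
with equality for the kernels of the chained posterior.

\medskip
\emph{Accuracy.} Every path satisfies $|\Err(h_L)|\le|\Err(h_0)|+\sum_k\psi_k$, with equality if $a_k\le r_k$ for all $k$. By the equality case of \eqref{eq:var}, the chained posterior makes at most $|\Err(h_0)|+V_1(h_0)$ errors on average. We bound $V_1(h_0)$ using a comparison path.

Fix $\|w\|\le1$. For $\xi\sim\N(0,\mathbf I)$, call example $i$ \emph{exceptional at level $k$} if $|\xi^\top x_i|>\mu_kt_k$. The expected number of such examples is at most $n\E|g|^q/(\mu_kt_k)^q=r_k/8$. The event that there are at most $r_k/4$ of them therefore has probability at least $1/2$. It is also invariant under $\xi\mapsto-\xi$. Draw the $\xi_k$ independently, each conditioned on its event, and let $h_k=(w+\xi_k/\mu_k,\theta_k)$.

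The log density of this move relative to $\Pi_k$ is at most $2\ln2+\mu_k^2/2+\mu_kw^\top\xi_k$. The last term has mean zero by symmetry, so the divergence is at most $H_k$.

Let $k\ge2$ and let $i\in\Err(h_{k-1})\setminus\Err(h_k)$. If $i$ were exceptional at neither level, we would have
\[
\theta_k-t_k<y_iw^\top x_i\le\theta_{k-1}+t_{k-1}.
\]
This is impossible because the two ends are equal. Hence $a_k\le(r_{k-1}+r_k)/4\le r_k$. Also $a_1\le n=r_1$. Finally, each $i\in\Err(h_L)$ is either exceptional at level $L$ or satisfies $y_iw^\top x_i\le\theta_L+t_L=\gamma/2$. From \eqref{eq:par} and \eqref{eq:var},
\[
|\Err(h_0)|+V_1(h_0)\le|\{i:y_iw^\top x_i<\gamma\}|+r_L/4+\eta n,
\]
which proves the accuracy claim.

\medskip
\emph{Leakage.} The sample is now arbitrary, and expectations refer to the chained posterior. Staying at the same state has cost zero and divergence at most $\ln2$ per level. By \eqref{eq:par} and \eqref{eq:var}, $V_k(h)\le\sum_{j\ge k}r_j\le2r_k$ for every $h$. Thus $\E\sum_{j\ge k}\psi_j\le2r_k$. Every path satisfies $\sum_{j\ge k}\psi_j\ge b_k-2r_k$, so $\E b_k\le4r_k$.

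Let $\zeta_{ki}\in[0,1]$ be the absolute change of $\psi_k$ when example $i$ is deleted and the states are held fixed. The term $\min\{a_k,r_k\}$ can change only if $i$ is a repaired error and $a_k<r_k+1$. Therefore
\begin{equation}\label{eq:touch}
\sum_i\E\zeta_{ki}^2\le\E b_k+r_k+1\le6r_k .
\end{equation}

Let $\Delta_{ki}$ be the value of $\psi_k+V_{k+1}(h_k)$ on $S$ minus its value on $S\setminus i$. The corresponding difference for $V_k(h_{k-1})$ equals
\[
\beta_k^{-1}\ln\E\big[e^{\beta_k\Delta_{ki}}\mid h_{k-1}\big].
\]
Backward induction gives $|\Delta_{ki}|\le L-k+1$. The displayed quantity is then at most $e^{\beta_k(L-k+1)}\,\E[|\Delta_{ki}|\mid h_{k-1}]$ in absolute value; use Jensen's inequality from below and $\ln z\le z-1$ from above. A second backward induction, together with \eqref{eq:small}, yields
\[
|\Delta_{ki}|\le e\;\E\Big[\sum_{j\ge k}\zeta_{ji}\ \Big|\ h_{k-1},h_k\Big].
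\]
The inequalities of Jensen and Minkowski, with \eqref{eq:touch}, now give
\[
\sum_i\E\Delta_{ki}^2\le e^2\Big(\sum_{j\ge k}\sqrt{6r_j}\Big)^2\le Cr_k .
\]
By \eqref{eq:small}, $\beta_k|\Delta_{ki}|\le1$. Lemma~\ref{lem:leak}(b) and (c) therefore bound the leakage by $C\sum_k\beta_k^2r_k\le C\Lambda$. \qed

\section{Proof of Theorem~\ref{thm:b2}}\label{app:b2}

Put $n=2\tau m\ge d\ell^8$, $s=n/\ell^2$ and $t=\sqrt{nd}$, so that $1\le t\le s\le n$. Put $\mu^2=2d\ln(4m/d)$ and $H=\mu^2/2+1\le Cd\ell$.

\medskip
\emph{The posterior.} Draw a list $G$ of $\lceil e^{2H}\rceil$ linear classifiers with independent weight vectors from $\N(0,\mu^{-2}\mathbf I)$. To \emph{select with accuracy $z$} means to draw a candidate with probability proportional to $\exp(-5H\cdot\text{score}/z)$. This is the exponential mechanism of \citet{McSherry07}. There will be at most $e^{3H}$ candidates, so the selected score is within $z$ of the minimum except with probability $e^{-2H}$.

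For a classifier $f$ and a region $W\subseteq\R^N$, let $a(h)$ count the training examples outside $W$ on which $f$ is wrong and $h$ is right. Let $b(h)$ count those outside $W$ on which $f$ is right and $h$ is wrong. The procedure has four steps.
\begin{enumerate}
\item Select $f\in G$ with accuracy $s$. The score is the number of training errors, capped at $3n$. Set $W=\emptyset$.
\item For at most $\lfloor2n/s\rfloor+1$ rounds, select from $G\cup\{\text{stop}\}$ with accuracy $s$. The score of stop is $-3s$, and that of $h$ is $\min\{b(h),4n\}-2\min\{a(h),2n\}$. If stop is selected, leave the loop. If $h$ is selected, add $\{x:h(x)\ne f(x)\}$ to $W$.
\item Select $f'\in G$ with accuracy $t$, using the score $\min\{b(h),6s\}-\min\{a(h),4s\}$.
\item Run the chained posterior on the examples in $W$, with $q=8$, nominal size $6n$ and $\eta=\sqrt{d/n}$. Predict with its output on $W$ and with $f'$ elsewhere.
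\end{enumerate}

\emph{Leakage.} Drawing $G$ has no leakage. A count capped at $r$ changes under the deletion of at most $r+1$ examples, each time by at most one. All inverse temperatures in Steps 1--3 are at most $5H/t\le C\ell^{-3}\le1/2$, so Lemma~\ref{lem:leak}(c) applies. Steps 1 and 2 together leak at most
\[
C\,\frac ns\cdot\frac{H^2}{s^2}\cdot n\le\frac{Cd^2\ell^8}{n}\le Cd .
\]
Step 3 leaks at most $CH^2s/t^2\le Cd$. In Step 4 we have $\Lambda\le Cd\le c\eta n$, so Theorem~\ref{thm:chain} bounds its leakage by $Cd$. These estimates hold for every sample and all earlier choices. Lemma~\ref{lem:leak} gives $\E\,\KL(Q_S\|\E_SQ_S)\le Cd$.

\medskip
\emph{Accuracy.} Let $\D\in\Pc_\tau$ and let $w$ attain $\tau_\D$. By Chebyshev's inequality, with probability at least $1-\delta$ the set $O=\{i:y_iw^\top x_i<\gamma\}$ satisfies
\[
|O|\le m\tau_\D+\sqrt{\tau m/\delta}\le n-d .
\]
Fix such a sample.

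Call $u$ \emph{good} if $|(u-w)^\top x_i|\ge\gamma$ for at most $d$ examples. For $u\sim\N(w,\mu^{-2}\mathbf I)$, the expected number of these examples is at most $2me^{-\mu^2\gamma^2/2}=d/2$. So $u$ is good with probability at least $1/2$. As in Appendix~\ref{app:chain}, the law conditioned on this symmetric event has divergence at most $H$ from $\N(0,\mu^{-2}\mathbf I)$. The latter distribution therefore gives the good vectors mass at least $e^{-H}$. Except with probability $e^{-H}$, the list $G$ contains a classifier $h^*$ with at most $d$ training errors outside $O$.

There are at most $2\ell^2+3\le e^H$ selections. With probability at least $1-2e^{-H}\ge1-d/m$, the classifier $h^*$ exists and every selection attains its accuracy. The remaining event adds at most $d$ to the expected number of errors, and we now exclude it.

Since $h^*$ makes at most $n$ errors, $f$ makes at most $2n$. A classifier $h$ selected in Step 2 has score at most $-2s$. Neither cap is then active, so $a(h)\ge s$ and $b(h)\le2a(h)$. The values $a(h)$ in different rounds count disjoint sets of errors of $f$. Hence the loop ends by selecting stop, and $W$ contains at most $3\cdot2n$ examples.

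When stop is selected, all scores are at least $-4s$, so $b(h^*)-2a(h^*)\ge-4s$. If $b(h^*)\le a(h^*)$, this implies $a(h^*)\le4s$, and the score of $h^*$ in Step 3 is exactly $b(h^*)-a(h^*)$. The score of $f$ is zero. In either case, $f'$ has score at most $\min\{0,b(h^*)-a(h^*)\}+t\le s$. It follows that $b(f')\le5s$, and hence
\[
b(f')-a(f')\le b(h^*)-a(h^*)+t .
\]
Thus $f'$ makes at most $t$ more errors than $h^*$ outside $W$. Inside $W$, Theorem~\ref{thm:chain} bounds the expected number of errors by the number of members of $O$ there plus $12t$. In total,
\[
m\emp\le|O|+13t+2d\le m\tau_\D+C\sqrt{\tau md}.
\]
Substitution into \eqref{eq:cert} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

All the claimed rates are at most $C(d/m)^{1/4}$, so we may assume $\varepsilon\le(d/m)^{1/4}$. We use two preliminary facts.

First, since $\kl(a\|b)\le(b-a)^2/(b(1-b))$, whenever $\tau+\varepsilon\le1/2$ we have
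\begin{equation}\label{eq:invert}
\emp\ge\tau-\varepsilon\ \text{ and }\ B_S\le\tau+\varepsilon\quad\Longrightarrow\quad\KL(Q_S\|P_\D)\le\frac{8m\varepsilon^2}{\tau+\varepsilon}.
\end{equation}

Second, if $\tau\ge d/m$, the usual statistical lower bound on $\Pc_\tau$ gives
\begin{equation}\label{eq:stat}
\varepsilon\ge c\sqrt{\tau d/m}.
\end{equation}
To see this, let $K=\lfloor d\rfloor-1$. Put mass $\tau/K$ on each of $K$ orthonormal points. Give them independent random label means $\pm\kappa$, where $\kappa=c\sqrt{K/(\tau m)}$. Put the remaining mass on one more orthonormal point with label $1$. Then $\tau_\D\le\tau$ is the Bayes error. For small $c$, flipping one sign changes the law of $S$ by at most $0.1$ in total variation. The fraction of wrong signs, averaged over $Q_S$, therefore has expectation at least $0.45$. It exceeds $0.1$ with probability greater than $1/3$, and then the excess error exceeds $0.1\,\tau\kappa$.

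\medskip
\emph{Part (a).} We prove the remaining inequalities assuming
\[
\varepsilon\ge C_0\big(\sqrt{\tau d/m}+d/m\big)
\]
for a large constant $C_0$. This suffices, because a method that certifies $\varepsilon$ certifies every larger value. If $\tau\ge d/m$, raising $\varepsilon$ to this level costs only a constant factor, by \eqref{eq:stat}. If $\tau<d/m$, the conclusion $\varepsilon\ge cd\sqrt\ell/m$ exceeds this level, so no increase was needed.

Let $K=\lfloor d/150\rfloor$ and $p=4\varepsilon/K$. In $\R^{N+2}$, put $x(z)=(z/(2\sqrt N),1/2,0)$ for $z\in\R^N$, and $x_0=(0,0,1)$. With standard Gaussian $v_j,\xi\in\R^N$, define $\D_v$ by
\[
(x,y)=\begin{cases}
\big(x((v_j+\xi)/\sqrt2),\ 1\big)&\text{with probability }p\text{ for each }j\le2K,\\
(x(\xi),\ -1)&\text{with probability }1/2-8\varepsilon\ge1/4,\\
(x_0,\ 1)&\text{with probability }1/2-\tau,\\
(x_0,\ -1)&\text{with probability }\tau .
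\end{cases}
\]

Let $w=(\sum_jv_j/\sqrt N,-1/3,1)$, and let $N\to\infty$ with the other parameters fixed. In probability, $\|w\|^2\to2K+10/9<4K$. For the first two kinds of example, $\|x\|^2\to1/2$, and $yw^\top x$ tends to $1/\sqrt8-1/6>1/6$ and to $1/6$, respectively. The limiting margins of $w/\|w\|$ thus exceed $1/(12\sqrt K)>\gamma$.

Form $\D'_v$ by replacing with $(x_0,1)$ each example of these two kinds that has norm above one or margin below $\gamma$. If $\|w\|^2>4K$, replace all of them. Then $\D'_v\in\Pc_\tau$, and its total variation distance from $\D_v$ tends to zero in probability. Put $P_v=P_{\D'_v}$ and couple the two samples. For large $N$, with probability at least $0.7$ over $v$ and $S\sim\D_v^m$,
\[
E_{Q,\D_v}\le\tau+2\varepsilon,\qquad B_S\le\tau+\varepsilon .
\]
Any classifier errs on one of the two labels at $x_0$. By Chebyshev's inequality, $\emp\ge\tau-\varepsilon$ with probability at least $0.9$. So with probability at least $1/2$, both the error bound and the conclusion of \eqref{eq:invert} hold.

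For a classifier $h$, define
\[
\alpha(h,v_j)=\Pr\nolimits_\xi\big(h(x((v_j+\xi)/\sqrt2))=1\big),\qquad\alpha_0(h)=\Pr\nolimits_\xi\big(h(x(\xi))=1\big).
\]
Then $\E_{v_j}\alpha(h,v_j)=\alpha_0(h)$. Put $z=\ln(1/(8\varepsilon))$ and $\varphi_j=z\alpha(h,v_j)-(e^z-1)\alpha_0(h)$. Since $e^{z\alpha}\le1+(e^z-1)\alpha$ for $\alpha\in[0,1]$, we have $\E_{v_j}e^{\varphi_j}\le1$.

The point $x_0$ contributes at least $\tau$ to the true error. The error bound therefore implies
\[
\sum_{j\le2K}\E_Q\big(1-\alpha(h,v_j)\big)\le\frac{2\varepsilon}{p}=\frac K2,\qquad\E_Q\,\alpha_0(h)\le8\varepsilon .
\]
Lemma~\ref{lem:lower} now applies with $H=K(z/2-1)\ge cd\ell$ and $I=8m\varepsilon^2/(\tau+\varepsilon)\ge1$. For a general prior and a fixed prior, respectively, it gives
\[
\frac{\varepsilon^3}{\tau+\varepsilon}\ge\frac{cd^2\ell}{m^2}\qquad\text{and}\qquad\frac{\varepsilon^2}{\tau+\varepsilon}\ge\frac{cd\ell}{m}.
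\]
These inequalities prove part (a).

\medskip
\emph{Part (b).} Since $\Pc_{1/8}\subseteq\Mc_q$, inequality \eqref{eq:stat} gives $\varepsilon\ge c\sqrt{d/m}$. At the cost of a constant factor, assume $\varepsilon\ge300\sqrt{d/m}$. Set
\[
K=\lfloor d\varepsilon^{-2/q}/1600\rfloor,\qquad p=100\varepsilon/K,\qquad R=2\gamma\sqrt K .
\]
Then $K\varepsilon\le d/1600$ and $mp\ge1$. Let $e_0,\dots,e_{2K}$ be orthonormal and let $v_j,\xi$ be scalar standard Gaussians. The distribution $\D_v$ outputs $(Re_j,\sign(v_j+\xi))$ with probability $p$ for each $j\le2K$. It outputs $(e_0/2,-1)$ with probability $1/8$, and $(e_0/2,1)$ otherwise.

We have $\E\|x\|^q\le2^{-q}+200\varepsilon(4K/d)^{q/2}\le1$, so $\D_v\in\Mc_q$. The vector $2\gamma e_0+(\gamma/R)\sum_j\sign(v_j)e_j$ has norm at most one and predicts the more likely label at every point with margin $\gamma$. Hence $\tau_{\D_v}$ is the Bayes error, which lies in $[1/8,1/4]$.

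The expected $L_1$ distance between $\D_v$ and its empirical distribution is at most $4K\sqrt{p/m}+2/\sqrt m\le3\sqrt{d/m}$. Thus $\emp\ge\tau_{\D_v}-\varepsilon$ with probability at least $0.99$. By \eqref{eq:invert}, with probability at least $0.74$ the excess error is at most $\varepsilon$ and the divergence is at most $I=64m\varepsilon^2$.

The label means $\kappa_j=\E_\xi\,\sign(v_j+\xi)$ are independent and uniform on $[-1,1]$. Let $\varphi_j=h(Re_j)\kappa_j-1/6$, so that $\E_{v_j}e^{\varphi_j}=e^{-1/6}\sinh1\le1$. Excess error at most $\varepsilon$ implies
\[
\sum_{j\le2K}\big(|\kappa_j|-\E_Q\,h(Re_j)\kappa_j\big)\le\frac{2\varepsilon}{p}=\frac K{50},
\]
and every summand is nonnegative. As $K$ grows, the average of the $K$ smallest $|\kappa_j|$ tends in probability to $1/4$. Since $d\ge C$, it is at least $0.24$ with probability at least $0.99$. Lemma~\ref{lem:lower} therefore applies with $H=K/20$.

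For a general prior it gives $m\varepsilon^2\ge cK^2/(m\varepsilon)$, that is, $\varepsilon^{3+4/q}\ge c(d/m)^2$. For a fixed prior it gives $m\varepsilon^2\ge cK$, that is, $\varepsilon^{2+2/q}\ge cd/m$.

In this construction and in the one for \eqref{eq:stat}, the marginal of $x$ does not depend on the hidden parameters. Unlabeled examples are then independent of those parameters and of $S$, and can be fixed by averaging. This proves the last assertion. \qed

\end{document}
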